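# Selecting the Most Private Clients: Tight Bounds for Federated Learning with Heterogeneous Privacy and Limited Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private federated learning, clients with small privacy budgets send noisy updates. Xu, Zhang, and Huang proposed selecting such clients less often. We show that this preference can lose a polynomial factor when the server can contact only $M$ of its $N$ clients. We determine the minimax excess loss for convex and strongly convex objectives, up to absolute constants, for arbitrary dataset sizes and budgets. The lower bound covers adaptive selection, unlimited interaction with the selected clients, and both pure and approximate privacy. An order-optimal rule selects a client *more* often the noisier it is, up to a cutoff. The worst-case cost of favoring lenient clients is a factor $\Theta(M^{1/3})$ in strongly convex excess loss. For budgets spread uniformly over $(0,1]$ and $M\le N/2$, the strategy of Xu et al. has worst-case loss $\Omega(M^{-2/3})$, whereas the optimum is $\Theta(N^{-2/3}+M^{-1}\log^2M)$.

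## I. Introduction

Federated learning (FL) trains one model on data that stay with many separate clients. Since updates can expose individual records, each client randomizes its messages to satisfy differential privacy (DP). Clients differ in how much protection they need. We call a client *strict* if its messages must be very noisy, and *lenient* otherwise.

Xu, Zhang, and Huang [1] address this heterogeneity through client selection. They choose a selection distribution that balances an $\ell_1$ bias against the aggregated noise. The solution moves probability from strict clients to lenient ones. They observe that communication costs may confine training to a subset of the clients, but leave that constraint out of their program. It is the usual constraint when the clients are mobile devices.

An example shows why it matters. Suppose a server can contact $10^6$ out of $10^8$ devices to estimate an average gradient of norm at most one. One percent of the devices are strict and add noise of size $100$, and their data may differ from everyone else's. Uniform selection reaches $10^4$ strict devices, too few to learn their average. The error is about $10^{-2}$, and selecting fewer of them cannot repair it. Spending half of all contacts on the strict devices, and scaling their updates down, gives an error of about $2\cdot10^{-3}$.

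This calculation is an instance of Neyman allocation [2]. It compares two particular estimators, and so leaves two questions open:

- **What loss can the best private protocol achieve with $M$ clients, if it may choose them adaptively and use any mechanism?**
- **How much does a protocol necessarily lose by favoring lenient clients?**

**We make the following contributions.**

- **A lower bound for all protocols.** For every convex constraint on participation probabilities, we bound the excess loss from below by an explicit quantity (Theorem 1). No logarithmic factor is lost, even in $\delta$.
- **A matching strategy.** Separating selection probabilities from aggregation weights attains the bound (Theorem 2). Under a total budget $M$, the selection rule has a closed form (Proposition 1).
- **The cost of favoring lenient clients.** Such a preference never beats budget-blind selection with good weights by more than a constant. It can lose a factor of order $M^{1/3}$ against the optimum, and no more (Theorem 3).
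- **Key insight.** For uniformly spread budgets, as in the MNIST experiments of [1], $N^{2/3}\log^2N$ well-chosen clients are as useful as all $N$. The strategy of [1] needs $\Omega(N)$ contacts to match them (Corollary 2).

Section II reviews earlier work and Section III sets up the model. Section IV states the bounds, Section V studies selection strategies, and Section VI gives two examples. Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

Table I compares the closest results.

**Table I. Comparison with earlier work.**

| Ref. | Participation | Lower bound over protocols |
|---|---|---|
| [1] | Optimized, tied to the weights | None |
| [3], [4] | Random availability | Equal budgets, all clients, up to logarithms |
| [5]–[7] | All clients | Estimation of a shared parameter |
| [8] | All users, trusted curator | Means and frequencies |
| [14] | Optimized strata | None |
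| **This paper** | Limited and adaptive | Unequal budgets, absolute constants |

### A. Limits of Private Federated Learning

Lowy and Razaviyayn [3] obtain rates for convex FL without a trusted server that are tight up to logarithms. Their lower bounds assume equal budgets and full participation, and are tight for sequential or compositional protocols. Gao et al. [4] extend the optimal population rates to heterogeneous data. The lower bounds in [5]–[7] allow unequal clients but do not optimize over who participates. Chaudhuri and Courtade [8] prove that a trade-off with an $\ell_1$ bias is optimal under a trusted curator. With one record per client, our model is local DP [9], [10].

Our proof uses the van Trees method [15], which was applied to private distributed estimation in [5], [16]. The single-client bound uses fingerprinting [17] with an exponential tilt, as in [18]. It also uses the record replication of Steinke and Ullman [19] and the sub-Gaussian score argument of [16]. Lemma 2 is a duality of the kind used in optimal recovery [20]. We combine these tools so that each client is charged only for its probability of being contacted, at its optimal noise level.

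### B. Client Selection

Selection under unequal budgets is studied in [1], [11], [12] by optimizing convergence upper bounds. Sampling high-variance units more often goes back to Neyman [2], and appears in non-private FL in [13]. Chen, Pasupathy, and Awan [14] optimize stratified surveys for three fixed DP mechanisms. We do not claim the allocation principle as new. Our results are its truncated form for unequal budgets, its optimality among all private protocols, and the exact order of the loss from the opposite preference.

## III. System Model

### A. Threat Model

As in [1], the server sees every message and knows who sent it. There is no shuffler or secure aggregation.

Client $k$ is *$(\epsilon_k,\delta_k)$-private* if the following holds for every strategy of the party that queries it. For any two local datasets that differ in one record, the corresponding records $O,O'$ of its exchanges satisfy
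$$\Pr[O\in S]\le e^{\epsilon_k}\Pr[O'\in S]+\delta_k\qquad\text{for all events }S.$$
We allow $\epsilon_k\in(0,\infty]$ and $\delta_k\in[0,1)$. Budgets and dataset sizes are public.

### B. Preliminaries

*1) Learning objective.* Client $k$ holds an arbitrary dataset $\mathcal M_k$ of $n_k$ records and has a public weight $u_k>0$, with $\sum_ku_k=1$. In [1], $u_k$ is proportional to $n_k$. On a closed convex set $\mathcal W\subseteq\mathbb R^D$, the objective is
$$F(w)=\sum_{k=1}^Nu_kf_k(w),\qquad f_k(w)=\frac1{n_k}\sum_{x\in\mathcal M_k}\mathcal L(w,x).$$
Its minimum is $F^*=F(w^*)$. Unmarked norms are Euclidean.

*2) Protocols.* A protocol runs for finitely many steps. At each step, the server uses its random seed and the history to choose a client and a query. The client replies using its data, its own independent randomness, and its earlier exchanges. Finally the server outputs $\hat w\in\mathcal W$. The protocol is *private* if every client is.

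*3) Participation.* For a positive integer $M$, let
$$\mathcal Q_M=\Big\{q\in[0,1]^N:\sum_kq_k\le M\Big\}.$$

**Definition 1.** Let $\mathcal Q\subseteq\mathcal Q_M$ be nonempty, compact, and convex. A protocol *respects* $\mathcal Q$ if, for every choice of datasets, some $q\in\mathcal Q$ satisfies $\Pr[k\text{ is ever contacted}]\le q_k$ for all $k$.

Every protocol that contacts at most $M$ distinct clients respects $\mathcal Q_M$. For DP-FedAvg in [1], $M$ is the number of rounds times the number of clients per round. Smaller sets $\mathcal Q$ express costs or selection preferences.

### C. Private Gradient Descent with Separate Weights

*1) Noise computation.* Define the *noise level* $s(n,\epsilon,\delta)$ by
$$s^2=1+\frac{D}{n^2\epsilon^2}\Big(1+\min\Big\{n\epsilon,\ \epsilon+\log\frac1\delta\Big\}\Big).\tag{1}$$
Here $\log(1/0)=\infty$, and $s=1$ when $\epsilon=\infty$. Write $s_k=s(n_k,\epsilon_k,\delta_k)$.

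**Lemma 1.** There is an $(\epsilon,\delta)$-DP mechanism that, given $n$ vectors in the unit ball of $\mathbb R^D$, returns an unbiased estimate of their mean with expected squared norm at most $15s^2$.

The proof is in Appendix B.

*2) Workflow.* Algorithm 1 uses a vector $q$ for selection and a separate vector $p\ge0$ for aggregation, with $p_k=0$ whenever $q_k=0$.

> **Algorithm 1.** Input: $q\in\mathcal Q$, weights $p$, stepsizes $\alpha_t$, and $w_1\in\mathcal W$.
>
> For $t=1,\dots,M$:
> 1. Select client $k$ with probability $q_k/M$. With the remaining probability, set $v_t=0$ and go to step 4.
> 2. If this is its $j$-th contact, client $k$ applies Lemma 1 with budget $(2^{-j}\epsilon_k,2^{-j}\delta_k)$ to its per-record subgradients at $w_t$, divided by their norm bound $C$. It returns the result $o_t$.
> 3. Set $v_t=C(Mp_k/q_k)\,o_t$.
> 4. Set $w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\alpha_tv_t)$.
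>
> Output a weighted average of $w_1,\dots,w_M$, as specified in Appendix B.

## IV. Minimax Analysis

### A. Notations

Let $N_{\rm eff}=1/\|u\|^2$, which equals $N$ for equal weights. Our bounds are expressed through
$$\Phi(\mathcal Q)=\min_{p\ge0,\ q\in\mathcal Q}\ \underbrace{\|p-u\|_1}_{\text{bias}}+\underbrace{\Big(\sum_k\frac{p_k^2s_k^2}{q_k}\Big)^{1/2}}_{\text{sampling and privacy noise}},\tag{2}$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. The minimum is attained with $p\le u$.

Call $a\in[0,1]^N$ *admissible* for $\mathcal Q$ if $\sum_kq_ka_k^2/s_k^2\le1$ for all $q\in\mathcal Q$. Informally, client $k$'s mean can shift by about $a_k$ without the server noticing.

**Lemma 2.** $\Phi(\mathcal Q)$ is the maximum of $\sum_ku_ka_k$ over admissible $a$. If $\mathcal Q=\{q\}$, some maximizer has the form $a_k=\min\{1,\lambda u_ks_k^2/q_k\}$ with $\lambda\in(0,\infty]$.

The proof is in Appendix C.

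### B. Assumptions

**Assumption 1 (Bounded gradients).** Each $\mathcal L(\cdot,x)$ is convex and has a subgradient of norm at most $C$ at every point of $\mathcal W$.

**Assumption 2 (Strong convexity).** Each $\mathcal L(\cdot,x)$ is $\mu$-strongly convex on $\mathcal W$.

**Assumption 3 (Bounded domain).** $\mathcal W$ contains the origin and lies in the ball of radius $R$ about it.

**Assumption 4 (Small $\delta$).** $\delta_k\le(\epsilon_k/D)^2$ for all $k$.

**Assumption 5 (Limited participation or large noise).** Either $M\le N_{\rm eff}/2$ or $\Phi(\mathcal Q)\ge2^9/\sqrt{N_{\rm eff}}$.

Assumption 1 makes clipping inactive; the selection program of [1] also omits the clipping error. Assumptions 4 and 5 are used only in the lower bound, and some conditions of this kind are necessary. A client may reveal all its data with probability $\delta_k$, and a server that contacts every member of a public population has no error.

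### C. Main Results

**Theorem 1 (Lower bound).** There is an absolute constant $c>0$ such that the following holds under Assumptions 4 and 5, for all $C,\mu,R>0$.

(a) There is a quadratic loss satisfying Assumptions 1 and 2 for which every private protocol respecting $\mathcal Q$ has, on some datasets,
$$\mathbb E F(\hat w)-F^*\ge c\,\frac{C^2}{\mu}\,\Phi(\mathcal Q)^2.$$

(b) There is a quadratic loss satisfying Assumptions 1 and 3 for which every such protocol has, on some datasets,
$$\mathbb E F(\hat w)-F^*\ge c\,CR\,\Phi(\mathcal Q).$$

**Theorem 2 (Upper bound).** Suppose Assumption 1 holds. Run Algorithm 1 with a minimizer of (2) and suitable stepsizes. It is private, respects $\mathcal Q$, and makes at most $M$ contacts. Its expected excess loss is $O(C^2\Phi(\mathcal Q)^2/\mu)$ under Assumption 2 and $O(CR\,\Phi(\mathcal Q))$ under Assumption 3. The constants are absolute.

Appendices A and B contain the proofs.

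### D. Insights and Corollaries

The two theorems show that adaptive selection and repeated communication gain only a constant factor over Algorithm 1.

**Corollary 1.** Suppose all clients have the same weight and the same $(n,\epsilon,\delta)$. Under Assumptions 4 and 5, the minimax strongly convex excess loss with $M\le N$ clients is $\Theta\big(\frac{C^2}{\mu}\min\{1,s^2/M\}\big)$.

*Proof.* The vector $a_k=\min\{1,s/\sqrt M\}$ is admissible for $\mathcal Q_M$. Its value is attained in (2) by $q=Mu$ and either $p=u$ or $p=0$. ∎

The privacy term $s^2-1$ has three regimes. For $\epsilon\le1$ and $\delta\le1/e$, its order is:

- $D/(n\epsilon)^2$ when $n\epsilon\le1$;
- $D/(n\epsilon)$ when $1\le n\epsilon\le\log(1/\delta)$;
- $D\log(1/\delta)/(n\epsilon)^2$ when $n\epsilon\ge\log(1/\delta)$.

Corollary 1 includes full participation whenever $\min\{s,\sqrt N\}\ge2^9$. In that range it removes both the logarithmic gap and the restriction on protocols from the empirical-loss lower bound of [3].

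**Remark 1.** The program of [1] has no counterpart of the factor $1/q_k$. Its clients calibrate their noise to their selection counts $T_k\sim\mathrm{Bin}(M,p_k)$, so the total noise from client $k$ is proportional to
$$\mathbb ET_k^2=M^2p_k^2+Mp_k(1-p_k).$$
The analysis in [1] keeps the first term only. This is accurate within a factor of two when $Mp_k\ge1$, as in a small pool trained for many rounds. The second term dominates when $Mp_k\ll1$.

## V. Client Selection under Limited Participation

### A. The Selection Problem

> **Problem 1 (Joint selection and weighting).**
> $$\min_{p\ge0,\ q\in\mathcal Q}\ \|p-u\|_1^2+\sum_k\frac{p_k^2s_k^2}{q_k}.$$

Problem 1 is convex, because $(p,q)\mapsto p^2/q$ is jointly convex. Any solution is within a factor $\sqrt2$ of optimal in (2).

### B. Characterization of the Optimum

Define
$$\Phi_\infty=\min_{p\ge0}\ \|p-u\|_1+\Big(\sum_kp_k^2s_k^2\Big)^{1/2},\qquad H_M=\sum_ku_k\min\Big\{1,\frac{s_k}{\sqrt M}\Big\}.$$
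The first quantity has the bias–noise form found in [1]. The second is the cost of limited participation.

**Proposition 1.** We have $\max\{\Phi_\infty,H_M\}\le\Phi(\mathcal Q_M)\le\Phi_\infty+H_M$. The upper bound is achieved with
$$q_k=\begin{cases}\min\Big\{1,\ \dfrac{Mu_ks_k}{\sum_{i:\,s_i\le\sqrt M}u_is_i}\Big\},&s_k\le\sqrt M,\\[2mm]0,&s_k>\sqrt M.\end{cases}\tag{3}$$

The proof is in Appendix C. Under (3), the selection probability grows with the noise level, subject to the cap at one, until the noise level reaches $\sqrt M$. Noisier clients are dropped.

### C. The Cost of Favoring Lenient Clients

Number the clients so that $s_1\ge\dots\ge s_N$, and let
$$\mathcal Q_M^\uparrow=\{q\in\mathcal Q_M:\ q_1/u_1\le\dots\le q_N/u_N\}.$$
A protocol is *lenient-first* if it respects $\mathcal Q_M^\uparrow$. Its mechanisms and its aggregation are unrestricted.

**Proposition 2.** Suppose the clients have equal weights, dataset sizes, subsampling ratios, and values of $\delta>0$, and all $\epsilon_k$ are finite. Then the strategy of [1] is lenient-first for every value $\eta>0$ of its tuning parameter.

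**Theorem 3.** Suppose $\max_ku_k\le1/(2M)$, so that Assumption 5 holds. Then
$$\frac{\Phi(\{Mu\})}{\sqrt8}\le\Phi(\mathcal Q_M^\uparrow)\le\Phi(\{Mu\})\le2\,\Phi(\mathcal Q_M)^{2/3}\le2M^{1/6}\,\Phi(\mathcal Q_M).$$

Both proofs are in Appendix D. The choice $q=Mu$ ignores the budgets. The first two inequalities therefore say that the whole benefit of favoring lenient clients is available, up to a constant, from aggregation weights alone.

## VI. Examples

### A. Two Privacy Levels

The factor $M^{1/6}$ in Theorem 3 is attained. For an integer $r\ge2$, take $M=r^3$, $N=r^4$, equal weights, and $\delta_k=0$. Let $r^3$ clients have noise level $r$, and let the others be public.

The choice $p=u$ gives $\Phi_\infty^2\le(r^5+r^4)/r^8\le2/M$. Also $H_M\le2/\sqrt M$. Hence $\Phi(\mathcal Q_M)\le4/\sqrt M$.

The indicator of the strict clients is admissible for $\{Mu\}$, because $r^3\cdot r^{-1}\cdot r^{-2}=1$. Thus $\Phi(\{Mu\})\ge M^{-1/3}$, and Theorem 3 gives
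$$\Phi(\mathcal Q_M^\uparrow)\ge\frac{M^{1/6}}{12}\,\Phi(\mathcal Q_M).$$
By Theorems 1 and 2, the worst-case cost of being lenient-first is $\Theta(M^{1/3})$ for strongly convex losses and $\Theta(M^{1/6})$ for convex losses.

### B. Uniformly Spread Budgets

**Corollary 2.** Fix $n$, $D$, $C$, and $\mu$. Let $n_k=n$, $u_k=1/N$, $\epsilon_k=k/N$, and $\delta_k=\delta\le(ND)^{-2}$. For large $N$ and $2\le M\le N/2$, the minimax strongly convex excess loss is as follows, with constants depending only on the fixed parameters.

| Protocols | Minimax excess loss |
|---|---|
| Lenient-first, $M$ clients | $\Theta(M^{-2/3})$ |
| Unrestricted, $M$ clients | $\Theta(N^{-2/3}+M^{-1}\log^2M)$ |
| Unrestricted, all $N$ clients | $\Theta(N^{-2/3})$ |

*Proof.* By (1), $1/(n\epsilon_k)\le s_k\le\sqrt{1+2D}/\epsilon_k$. Replacing $s_k$ by $N/k$ therefore changes (2) by a bounded factor, and we make this replacement.

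For any $M\le N$, put $k_0=\lfloor NM^{-1/3}\rfloor\ge NM^{-1/3}/2$. The indicator of $\{k\le k_0\}$ is admissible for $\{Mu\}$, since $Mk_0^3/N^3\le1$. Conversely, $p_k=u_k\mathbf 1\{k>k_0\}$ has bias $k_0/N$ and squared noise
$$\frac NM\sum_{k>k_0}k^{-2}\le\frac N{Mk_0}\le2M^{-2/3}.$$
So $\Phi(\{Mu\})=\Theta(M^{-1/3})$. Taking $M=N$ gives $\Phi(\mathcal Q_N)=\Phi_\infty=\Theta(N^{-1/3})$.

Next, $H_M$ is a Riemann sum within $1/N$ of
$$\int_0^1\min\Big\{1,\frac1{x\sqrt M}\Big\}dx=\frac{1+\frac12\log M}{\sqrt M}.$$
Now apply Theorems 1–3 and Proposition 1. For the last row, the second alternative in Assumption 5 holds when $N$ is large. ∎

By Proposition 2, the lower bound in the first row applies to every private implementation of the strategy of [1], whatever its stepsizes, local steps, or noise accounting. Taking $M=\lceil N^{2/3}\log^2N\rceil$ in the second row matches the third.

## VII. Conclusions

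We determined the minimax loss of convex private FL under limited participation and unequal budgets. In this regime, strict clients should be contacted more often, up to a cutoff, and each of their updates should receive less weight.

The bounds concern worst-case data, which may be correlated with the budgets; the $\ell_1$ term of [1] guards against the same possibility. We have not optimized the constants or run experiments. Tight rates for non-convex losses, and for settings where clipping is active, are not addressed here.

## References

[1] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

[2] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, 1934.

[3] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

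[4] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited," arXiv:2407.09690, 2024.

[5] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," arXiv:2406.06755, 2024.

[6] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[7] J. K. C. Ng, T. B. Berrett, and Y. Yu, "Federated differential privacy with batch contamination," arXiv:2611.23551, 2026.

[8] S. Chaudhuri and T. A. Courtade, "Private estimation when data and privacy demands are correlated," *FORC*, 2025.

[9] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[10] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

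[11] J. Ma et al., "The power of bias: Optimizing client selection in federated learning with heterogeneous differential privacy," *IEEE Trans. Dependable Secure Comput.*, 2025.

[12] R. Xu, Y.-J. A. Zhang, and J. Huang, "JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning," arXiv:2602.21844, 2026.

[13] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *TMLR*, 2022.

[14] Y.-W. Chen, R. Pasupathy, and J. A. Awan, "Optimal survey design for private mean estimation," arXiv:2501.18121, 2025.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[16] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

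[18] G. Kamath, A. Mouzakis, and V. Singhal, "New lower bounds for private estimation and a generalized fingerprinting lemma," *NeurIPS*, 2022.

[19] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[20] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[21] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[22] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[23] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

## Appendix

### A. Proof of Theorem 1

We construct random datasets and state two lemmas about them. We then deduce the theorem and prove the lemmas.

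#### 1) Construction and key lemmas

Fix an integer $b\ge1$, and let $z_t=2t/b-1$ for $t=0,\dots,b$. Given $\vartheta\in[-\frac12,\frac12]^D$, generate $X\in\{\pm1\}^{b\times D}$ with independent columns. For column $j$, draw $t$ with probability $\omega_t\propto e^{\vartheta_jz_t}$ and place $t$ plus signs uniformly at random.

Let $P_\vartheta$ be the law of $X$, let $Z$ be its average row, and let $\Sigma=\mathbb E\|Z-\mathbb EZ\|^2$. Then
$$\nabla_\vartheta\log P_\vartheta(X)=Z-\mathbb EZ,\qquad D/9\le\Sigma\le D,\qquad|\mathbb EZ_j|\le|\vartheta_j|.\tag{4}$$
The first identity follows by differentiation. For the second, all ratios $\omega_t/\omega_{t'}$ are at most $e$. So $\mathrm{Var}(Z_j)$ is at least $1/e$ times the variance under uniform $t$, which is $(b+2)/(3b)$. For the third, $\mathbb EZ_j$ vanishes at $\vartheta_j=0$ and has derivative $\mathrm{Var}(Z_j)\le1$.

For a client with parameters $(n,\epsilon,\delta)$, put
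$$\ell=\log(1/\delta),\qquad g=\min\{n,\max\{1,\lfloor\ell/(2\epsilon)\rfloor\}\},\qquad b=\lfloor n/g\rfloor,$$
with $g=n$ if $\delta=0$ or $\epsilon=\infty$. Its dataset consists of $g$ copies of each row of $X$, scaled by $n/(2bg\sqrt D)$, and $n-bg$ zero vectors. Since $bg\ge n/2$, the records lie in the unit ball. Their mean is $Z/(2\sqrt D)$.

Let $\kappa=2^{17}$.

**Lemma 3.** If $O$ is an $(\epsilon,\delta)$-DP output computed from this dataset, then
$$\mathbb E\big\|\mathbb E[Z\mid O]-\mathbb EZ\big\|^2\le\min\{1,\kappa/s^2\}\,\Sigma.$$

Now fix $a\in[0,1]^N$. Draw $\theta\in[-\frac12,\frac12]^D$ with density $\nu(\theta)=\prod_j2\cos^2(\pi\theta_j)$. Given $\theta$, generate the clients' matrices $X_k$ independently, using $\vartheta=a_k\theta$ for client $k$. Write
$$Y=\sum_ku_kZ_k,\qquad y=\frac{Y}{2\sqrt D},\qquad A=\sum_ku_ka_k,\qquad\rho_k=\min\{1,\kappa/s_k^2\}.$$
Thus $y$ is the weighted mean of the records, and $\|y\|\le1/2$.

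**Lemma 4.** Suppose $A\ge\sqrt2\|u\|$ and $\sum_kq_k\rho_ka_k^2\le1$ for all $q\in\mathcal Q$. Then $\mathbb E\|y\|^4\le A^4$. Moreover, every bounded output $\hat y$ of a private protocol respecting $\mathcal Q$ satisfies
$$\mathbb E\|\hat y-y\|^2\ge2^{-18}A^2.$$

#### 2) Complete proof of Theorem 1

Let $a^\circ$ be a maximizer in Lemma 2. Both $a^\circ/\sqrt\kappa$ and $M^{-1/2}\mathbf 1$ satisfy the second hypothesis of Lemma 4. Choose the one with the larger value of $A$, so that
$$A=\max\{\Phi(\mathcal Q)/\sqrt\kappa,\ M^{-1/2}\}.$$
Either alternative in Assumption 5 gives $A\ge\sqrt2\|u\|$, so Lemma 4 applies. The choice of $a$ does not depend on the protocol. It suffices to bound the excess loss on average over the random datasets.

For (a), let $\mathcal W$ be the ball of radius $R_0=C/(2\mu)$ and let $\mathcal L(w,x)=\frac\mu2\|w-R_0x\|^2$. Assumptions 1 and 2 hold, and
$$\mathbb E[F(\hat w)-F^*]=\frac{C^2}{8\mu}\,\mathbb E\|\hat w/R_0-y\|^2\ge2^{-21}\frac{C^2}{\mu}A^2.$$

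For (b), let $\mathcal W$ be the ball of radius $R$. Put $r=\min\{1,2^8A\}$ and $\mathcal L(w,x)=\frac{CR}{4r}\|rw/R-x\|^2$. The gradients have norm at most $C(r+1)/2\le C$, and
$$F(\hat w)-F^*=\frac{CR}{4r}\Big(\|r\hat w/R-y\|^2-(\|y\|-r)_+^2\Big).$$
If $r=1$, the subtracted term is zero. Otherwise, $(\|y\|-r)_+\le\|y\|^2/(4r)$ bounds its expectation by $A^4/(16r^2)=2^{-20}A^2$. In both cases the expected excess loss is at least $2^{-29}CRA$. ∎

#### 3) Proof of Lemma 3

Denote the left side by $J$. Always $J\le\Sigma$, so we may assume $\epsilon<\infty$.

*Step 1: a bound for one row.* Let $U$ be a random variable with finite support. Suppose $\xi(U)\in[-1,1]^D$ has independent mean-zero coordinates. Suppose the laws $P_x$ of an output $O$ given $U=x$ satisfy the $(\epsilon',\delta')$-DP inequality for every pair of values $x$. With $\phi=\min\{\epsilon',\sqrt{\epsilon'}\}$, we claim that
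$$\big(\mathbb E\|\mathbb E[\xi\mid O]\|^2\big)^{1/2}\le4\phi+2\sqrt{D\delta'}.\tag{5}$$

Let $P$ be the marginal law of $O$, and let $L(x,o)=(dP_x/dP)(o)$. Then $\mathbb E_UL=1$ and $\mathbb E[\xi\mid O=o]=\mathbb E_U[L\xi]$. Let $L'$ be $L$ clipped to $[e^{-\epsilon'},e^{\epsilon'}]$, and put $\Delta(o)=\mathbb E_U|L-L'|$.

Averaging the DP inequalities shows that they hold in both directions between $P_x$ and $P$. Applying them to the sets where $L$ is clipped gives $\int\Delta\,dP\le2\delta'$. Also $\Delta\le\mathbb E_U|L-1|\le2$. Therefore
$$\int\|\mathbb E_U[(L-L')\xi]\|^2dP\le D\int\Delta^2dP\le4D\delta'.$$

It remains to show that $\|\mathbb E_U[L'\xi]\|\le4\phi$ for almost every $o$. Let $\zeta$ be the inner product of $\xi$ with any unit vector. If $\epsilon'\le1$, then
$$\mathbb E_U[L'\zeta]=\mathbb E_U[(L'-1)\zeta]\le e^{\epsilon'}-1\le2\epsilon'.$$
If $\epsilon'>1$, use $\mathbb E_UL'\le2$ and Hoeffding's bound $\Pr[\zeta>z]\le e^{-z^2/2}$. With $z=\sqrt{2\epsilon'}$,
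$$\mathbb E_U[L'\zeta]\le2z+e^{\epsilon'}\mathbb E(\zeta-z)_+\le2z+1/z\le4\sqrt{\epsilon'}.$$
This proves (5).

*Step 2: splitting the mean across rows.* Consider one column, and let $\bar z=\sum_t\omega_tz_t$. Put $\Gamma_t=\sum_{t'\ge t}\omega_{t'}(z_{t'}-\bar z)$, so that $\Gamma_0=\Gamma_{b+1}=0$. When the column has $t$ plus signs, define
$$\psi_i=\begin{cases}\dfrac{\Gamma_t}{t\,\omega_t},&\text{if entry }i\text{ is }+1,\\[3mm]-\dfrac{\Gamma_{t+1}}{(b-t)\,\omega_t},&\text{if entry }i\text{ is }-1.\end{cases}$$
These variables have three properties.

- They sum to $(\Gamma_t-\Gamma_{t+1})/\omega_t=z_t-\bar z$.
- They satisfy $|\psi_i|\le2e<6$. Indeed, $-\Gamma_t$ is a sum of $t$ terms and $\Gamma_{t+1}$ is a sum of $b-t$ terms, each of absolute value at most $2e\omega_t$.
- Given the other entries, $\psi_i$ has mean zero. If those entries contain $t-1$ plus signs, the conditional mean is proportional to
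$$\frac{\Gamma_t}{t\binom bt}-\frac{\Gamma_t}{(b-t+1)\binom b{t-1}}=0.$$

Doing this in every column gives vectors $\Psi_i\in\mathbb R^D$ with $\sum_i\Psi_i=Z-\mathbb EZ$. Given the other rows $X_{-i}$, the vector $\Psi_i/6$ is a function of row $i$ with independent mean-zero coordinates in $[-1,1]$.

*Step 3: applying privacy.* Changing one row changes at most $g$ records. Iterating the DP inequality shows that $O$ is $(\epsilon',\delta')$-DP with respect to rows, where
$$\epsilon'=g\epsilon,\qquad\delta'=ge^{(g-1)\epsilon}\delta.$$
If $\epsilon'\le1$, Assumption 4 gives $D\delta'\le eg\epsilon^2\le e\phi^2$. If $\epsilon'>1$, then $(g-1)\epsilon\le\ell/2$ gives $D\delta'\le gD\sqrt\delta\le g\epsilon=\phi^2$.

By the triangle inequality, Jensen's inequality, and (5),
$$\sqrt J\le\sum_{i=1}^b\big(\mathbb E\|\mathbb E[\Psi_i\mid O,X_{-i}]\|^2\big)^{1/2}\le6b(4+2\sqrt e)\phi\le\frac{44\,n\epsilon}{\sqrt{\max\{1,\epsilon'\}}}.$$
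If $g=n$, then $n\epsilon=\epsilon'$. If $g<n$, then $\ell\le2\epsilon(g+1)\le4\epsilon'$. In both cases,
$$1+\min\{n\epsilon,\epsilon+\ell\}\le6\max\{1,\epsilon'\}.$$
By (1) and (4), $J(s^2-1)\le6\cdot44^2D\le104544\,\Sigma$. Adding $J\le\Sigma$ gives $Js^2\le\kappa\Sigma$. ∎

#### 4) Proof of Lemma 4

Let $\tau$ be the transcript, including the server's seed. Define
$$h_k=\mathbb E[Z_k\mid\theta,\tau]-\mathbb E[Z_k\mid\theta],\qquad e_k=Z_k-\mathbb E[Z_k\mid\theta,\tau].$$

*Step 1: charging a client only when it is contacted.* Fix $\theta$. Let $\Omega$ consist of the server's seed and the data and randomness of all clients other than $k$. It is independent of client $k$'s data and randomness. It determines the run until the first contact with $k$, and hence whether that contact occurs.

Given $\Omega$, the rest of the system is a fixed querying strategy, so client $k$'s exchanges $O_k$ form a private output. If there is no contact, $O_k$ is empty. The transcript is a function of $(\Omega,O_k)$. Jensen's inequality and Lemma 3 therefore give
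$$\mathbb E[\|h_k\|^2\mid\theta]\le\Pr[k\text{ is contacted}\mid\theta]\ \rho_k\,\Sigma_k(\theta).$$

Let $\bar q_k$ be the overall contact probability, and put $\gamma_k=\bar q_k\rho_k\le1$. Since $\Sigma_k(\theta)=\mathbb E[\|h_k\|^2+\|e_k\|^2\mid\theta]$, the bounds in (4) yield
$$\mathbb E\|h_k\|^2\le D\gamma_k,\qquad\mathbb E\|e_k\|^2\ge\frac D9(1-\gamma_k).\tag{6}$$
The vector $\bar q$ is an average over finitely many choices of datasets. By convexity, it is dominated by an element of $\mathcal Q$. Hence $\sum_k\gamma_ka_k^2\le1$.

*Step 2: independence given the transcript.* Given $\theta$ and the seed, the clients' pairs of data and randomness are independent. Each reply is a function of the history and of one such pair, whose index is determined by the history. Conditioning on the reply preserves independence. By induction, the $X_k$ are independent given $(\theta,\tau)$.

For $k\ne l$, it follows that $\mathbb E\langle e_k,e_l\rangle=0$ and
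$$\mathbb E\langle h_k,h_l\rangle=\mathbb E\big\langle Z_k-\mathbb E[Z_k\mid\theta],\ Z_l-\mathbb E[Z_l\mid\theta]\big\rangle=0.$$

*Step 3: the van Trees argument.* By (4), the gradient in $\theta$ of the log joint density of $(\theta,X_1,\dots,X_N)$ is
$$S=W+\sum_ka_ke_k,\qquad\text{where }W=\nabla\log\nu(\theta)+\sum_ka_kh_k.$$
That density vanishes on the boundary of the cube, so integrating in $\theta$ gives $\mathbb E[S\mid X_1,\dots,X_N]=0$.

Put $\hat Y=2\sqrt D\,\hat y$. Given the matrices, $\hat Y-Y$ is independent of $\theta$. Thus $\mathbb E\langle\hat Y-Y,S\rangle=0$. Each $e_k$ has mean zero given $(\theta,\tau)$, so Step 2 and (6) give
$$\mathbb E\langle\hat Y-Y,W\rangle=\sum_ku_ka_k\,\mathbb E\|e_k\|^2\ge\frac D9\Big(A-\sum_ku_ka_k\gamma_k\Big)\ge\frac{DA}{32}.$$
The last inequality uses $\sum_ku_ka_k\gamma_k\le\|u\|\big(\sum_k\gamma_ka_k^2\big)^{1/2}\le A/\sqrt2$.

Direct integration gives $\mathbb E\|\nabla\log\nu\|^2=4\pi^2D$. Since $\mathbb E[h_k\mid\theta]=0$ and the $h_k$ are orthogonal,
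$$\mathbb E\|W\|^2\le4\pi^2D+D\sum_k\gamma_ka_k^2\le41D.$$
The Cauchy–Schwarz inequality yields $\mathbb E\|\hat Y-Y\|^2\ge2^{-16}DA^2$. Dividing by $4D$ gives the error bound.

*Step 4: the fourth moment.* By (4), $|\mathbb E[Y_j\mid\theta]|\le A/2$. Given $\theta$, the centered variables $Z_{kj}$ are independent, with second moments at most $1$ and fourth moments at most $4$. The conditional fourth central moment of $Y_j$ is therefore at most $4\|u\|^4\le A^4$. Hence $(\mathbb EY_j^4)^{1/4}\le3A/2$, and
$$\mathbb E\|y\|^4\le\frac1{16D}\sum_j\mathbb EY_j^4\le A^4.\qquad∎$$

### B. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For $\epsilon=\infty$, return the mean. Otherwise let $m=n\epsilon$ and $\ell=\log(1/\delta)$, and call the inputs $x_1,\dots,x_n$.

Suppose first that $\epsilon+\ell\le m$. By [22], adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $\Delta$ is $(\varrho+2\sqrt{\varrho\ell},\delta)$-DP, where $\varrho=\Delta^2/(2\sigma^2)$. Apply this to the mean, with $\Delta=2/n$ and $\sigma^2=8(\epsilon+\ell)/m^2$. Then
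$$\sqrt\varrho=\frac{\epsilon}{2\sqrt{\epsilon+\ell}}\le\sqrt{\epsilon+\ell}-\sqrt\ell,$$
so the mechanism is $(\epsilon,\delta)$-DP. Its second moment is at most $1+D\sigma^2\le8s^2$.

Otherwise we use a batch version of the random-halfspace idea of [9]. Let $d=\lceil m\rceil$, and draw independent $\xi_1,\dots,\xi_d\sim\mathcal N(0,I)$. With independent Laplace noise of scale $2d/m$, compute
$$\beta_j=\frac1n\sum_i\|x_i\|\operatorname{sign}\langle\xi_j,x_i\rangle+\mathrm{Lap}(2d/m),\qquad o=\sqrt{\frac\pi2}\cdot\frac1d\sum_j\beta_j\xi_j.$$
For fixed directions, the noiseless vector $(\beta_j)$ has $\ell_1$ sensitivity at most $2d/n$, so $o$ is $(\epsilon,0)$-DP. It is unbiased because $\mathbb E[\|x\|\operatorname{sign}\langle\xi,x\rangle\,\xi]=\sqrt{2/\pi}\,x$. Finally, $\mathbb E[\beta_j^2\mid\xi_j]\le1+8d^2/m^2\le9d^2/m^2$, and so
$$\mathbb E\|o\|^2\le1+\frac{9\pi}{2}\cdot\frac{Dd}{m^2}\le1+\frac{15D(1+m)}{m^2}\le15s^2.\qquad∎$$

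*Proof of Theorem 2.* Adaptive composition of mechanisms with a fixed sequence of privacy parameters adds those parameters [21]. Since $\sum_{j\ge1}2^{-j}=1$, each client is private. A union bound shows that client $k$ is contacted with probability at most $q_k$.

Let $B$ and $\sigma$ be the bias and noise terms of (2), so that $B+\sigma=\Phi(\mathcal Q)$. Given the past, $v_t$ has mean $\sum_kp_k\nabla f_k(w_t)$, where $\nabla$ denotes the subgradients used. This mean is within $CB$ of a subgradient of $F$ at $w_t$.

By (1),
$$s(n_k,2^{-j}\epsilon_k,2^{-j}\delta_k)^2\le4^j(1+j)s_k^2\le8^js_k^2.$$
Given that client $k$ is selected in round $t$, the count $j-1$ has law $\mathrm{Bin}(t-1,q_k/M)$. Thus $\mathbb E\,8^j\le8(1+7/M)^M\le8e^7$. Lemma 1 now gives
$$\mathbb E\|v_t\|^2\le120e^7C^2M\sigma^2\le G^2,\qquad G:=400\,C\sqrt M\,\sigma.$$

Write $r_t=\|w_t-w^*\|$, and set $\mu=0$ in the convex case. Since projection is nonexpansive,
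$$\mathbb Er_{t+1}^2\le\mathbb Er_t^2-2\alpha_t\,\mathbb E\Big[F(w_t)-F^*+\frac\mu2r_t^2-CBr_t\Big]+\alpha_t^2G^2.\tag{7}$$

Under Assumption 2, use $CBr_t\le\mu r_t^2/4+C^2B^2/\mu$ and take $\alpha_t=4/(\mu(t+1))$. Then
$$\mathbb EF(w_t)-F^*\le\frac{C^2B^2}\mu+\frac\mu8\big[(t-1)\mathbb Er_t^2-(t+1)\mathbb Er_{t+1}^2\big]+\frac{2G^2}{\mu(t+1)}.$$
As in [23], multiply by $t$ and sum. The average of the iterates with weights proportional to $t$ has expected excess loss at most
$$\frac{C^2B^2}{\mu}+\frac{4G^2}{\mu(M+1)}=O\Big(\frac{C^2}\mu\Phi(\mathcal Q)^2\Big).$$

Under Assumption 3, take $w_1=0$ and $\alpha_t=R/(G\sqrt M)$. Summing (7) with $r_t\le2R$ shows that the uniform average has expected excess loss at most $CR(400\sigma+2B)$. If $\sigma=0$, then $p=0$ and $B=1$, and the output $w_1$ satisfies the same bound. ∎

### C. Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* For admissible $a$ and any $p\ge0$ and $q\in\mathcal Q$, the Cauchy–Schwarz inequality gives
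$$\sum_ku_ka_k\le\|p-u\|_1+\sum_kp_ka_k\le\|p-u\|_1+\Big(\sum_k\frac{p_k^2s_k^2}{q_k}\Big)^{1/2}.$$

For the converse, first let $\mathcal Q=\{q\}$ and put $\chi_k=q_k/s_k^2$. If $\sum_k\chi_k\le1$, then $a=\mathbf 1$ and $p=0$ give equality. Otherwise, by continuity, some $\lambda>0$ makes $a_k=\min\{1,\lambda u_k/\chi_k\}$ satisfy $\sum_k\chi_ka_k^2=1$.

Put $p_k=\chi_ka_k/\lambda\le u_k$. The noise term and $\sum_kp_ka_k$ both equal $1/\lambda$. Also $a_k=1$ whenever $p_k<u_k$. Hence $\sum_ku_ka_k=\|p-u\|_1+1/\lambda$, which is equality again.

For general $\mathcal Q$, the set
$$\mathcal B=\Big\{\beta\in[0,1]^N:\sum_ku_k\sqrt{\beta_k}\ge\Phi(\mathcal Q)\Big\}$$
is compact and convex. By the singleton case, each $q\in\mathcal Q$ has some $\beta\in\mathcal B$ with $\sum_kq_k\beta_k/s_k^2\le1$. The minimax theorem for bilinear functions on compact convex sets gives one $\beta$ that works for all $q$. Take $a_k=\sqrt{\beta_k}$. ∎

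*Proof of Proposition 1.* Since $q_k\le1$, we have $\Phi(\mathcal Q_M)\ge\Phi_\infty$. The vector $a_k=\min\{1,s_k/\sqrt M\}$ is admissible, so $\Phi(\mathcal Q_M)\ge H_M$.

For the upper bound, let $p^\infty\le u$ attain $\Phi_\infty$. Put $p_k=p_k^\infty\mathbf 1\{s_k\le\sqrt M\}$ and $S=\sum_{k:\,s_k\le\sqrt M}u_ks_k$. For the retained clients, (3) gives $1/q_k\le1+S/(Mu_ks_k)$. Hence
$$\sum_k\frac{p_k^2s_k^2}{q_k}\le\sum_k(p_k^\infty s_k)^2+\frac{S^2}M,\qquad\|p-u\|_1\le\|p^\infty-u\|_1+\sum_{k:\,s_k>\sqrt M}u_k.$$
Taking the square root of the first inequality and adding the second gives at most $\Phi_\infty+H_M$. ∎

### D. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* The strategy of [1] makes $M$ independent draws from a probability vector $p$ that minimizes
$$\|p-u\|_1+\Big(\|p-u\|_1^2+\eta D\sum_kp_k^2V_k\Big)^{1/2}.$$
Here $V_k=8\log(e+x_k/\delta)/(nx_k)^2$, where $x_k=r\log(1+(e^{\epsilon_k}-1)/r)$ and $r$ is the subsampling ratio. Both $V_k$ and $s_k$ strictly decrease with $\epsilon_k$. Thus $V_1\ge\dots\ge V_N>0$.

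Suppose $j<k$ and $p_j>p_k$. Replacing both by their average does not increase $\|p-u\|_1$. It decreases $\sum_ip_i^2V_i$ by at least $V_j(p_j-p_k)^2/2$, which contradicts optimality. So $p$ is nondecreasing. The contact probabilities $1-(1-p_k)^M$ are then nondecreasing, and their sum is at most $M$. ∎

*Proof of Theorem 3.* By Lemma 2, $\Phi(\{Mu\})=\sum_ku_ka_k$ for a nonincreasing vector $a_k=\min\{1,\lambda s_k^2/M\}$ that is admissible for $\{Mu\}$. Let $k_0$ be the first index with $\sum_{k\le k_0}u_k\ge1/2$. For $q\in\mathcal Q_M^\uparrow$ and $k\le k_0$,
$$M\ge\sum_{j\ge k}q_j\ge\frac{q_k}{u_k}\sum_{j\ge k}u_j\ge\frac{q_k}{2u_k}.$$
Therefore the vector $a_k\mathbf 1\{k\le k_0\}/\sqrt2$ is admissible for $\mathcal Q_M^\uparrow$. Since $a$ is nonincreasing, the indices $k\le k_0$ contribute at least half of $\sum_ku_ka_k$. This proves the first inequality. The second holds because $Mu\in\mathcal Q_M^\uparrow$.

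For the third, let $y_k=\min\{1,s_k/\sqrt M\}$ and $t=H_M^{1/3}\le1$. Take $q=Mu$ and $p_k=u_k\mathbf 1\{y_k<t\}$. By Markov's inequality, the bias is at most $H_M/t$. The squared noise is $\sum_{k:\,y_k<t}u_ky_k^2\le tH_M$. Hence
$$\Phi(\{Mu\})\le2H_M^{2/3}\le2\,\Phi(\mathcal Q_M)^{2/3}.$$
The last inequality of the theorem follows from $\Phi(\mathcal Q_M)\ge H_M\ge M^{-1/2}$. ∎
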